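# The exact worst-case price of constant gains in discounted-cost LQG systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best constant controller and observer gains for the linear-quadratic-Gaussian (LQG) problem with an exponentially discounted cost are known. The unrestricted optimum, however, uses a time-varying filter. This paper determines how large the gap can be, and how much of it a limited number of switches removes. Suppose that the initial covariance is at least the steady-state error covariance, and let $\frac12\log\kappa$ be the information that the output carries about the excess. Then the best constant gains lose a factor of at most $\kappa$, and this is sharp. With the feedback gain kept at its optimal value, it remains sharp on three-state plants when the observer gain may change any fixed number of times. For linear controllers with $N$ time-invariant phases, deterministic switching times and state resets, the worst-case factor over plants of all orders is exactly $\Gamma_N(\kappa)\le\kappa^{1/N}$, the root of an explicit scalar equation. A controller of twice the plant order achieves it. Without the covariance assumption the loss is unbounded for every $N$, even when the initial state is known.

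**Keywords:** Linear systems, LQG, discounted cost, gain scheduling, Riccati equation, lower bounds.

## 1 Introduction

We study the plant

$$\dot x=Ax+Bu+v,\qquad y=Cx+w,\tag{1}$$

with state $x\in\mathbb R^n$, input $u$ and output $y$. The Gaussian white noises $v$ and $w$ have intensities $V\ge0$ and $W>0$. The initial state $x_0$ is Gaussian with mean $\mu_0$ and covariance $P_0$. These three sources of randomness are independent, and (1) is read in the Itô sense. Performance is measured by

$$J=\mathbb E\int_0^\infty e^{2\alpha t}\left(x^\top Qx+u^\top Ru\right)dt,\tag{2}$$

with $\alpha<0$, $Q\ge0$ and $R>0$. Put $A_\alpha=A+\alpha I$ and $S=C^\top W^{-1}C$. Throughout, $(A_\alpha,B)$ and $(A,V^{1/2})$ are stabilizable, and $(A_\alpha,Q)$ and $(A,C)$ are detectable.

An *$N$-phase controller* has deterministic switching times $0=t_0<t_1<\dots<t_N=\infty$ and a deterministic initial state. It obeys

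$$\dot\zeta=A_j\zeta+B_jy,\qquad u=C_j\zeta\qquad\text{on }[t_j,t_{j+1}),$$

with resets $\zeta(t_j)=M_j\zeta(t_j^-)$. Its order, matrices and switching times may all be tuned to the problem. Let $J_N$ be the infimum of $J$ over these controllers, and let $J_*$ be the minimum over all causal controllers.

Our main contribution is the exact worst-case value of $J_N/J_*$, for every $N$, when $P_0$ is at least the steady-state error covariance. It depends on the plant through a single determinant $\kappa$. The case $N=1$ tells by how much the constant-gain controller of Bijl and Schön [1] can be improved. We also show that scheduling its observer gain gives no worst-case improvement, and that the condition on $P_0$ cannot be removed.

## 2 Related work

The discounted problem with known state is treated in [2, Section 3.5]. Bijl and Schön [1] added noisy measurements and an uncertain initial state, and derived the best constant observer gain. Their Theorem 5 is worded as a statement about all control laws, but its proof optimizes over constant gains, and we use it in that sense. The unrestricted optimum follows from the Kalman–Bucy filter [3] and the separation theorem [4]. The two costs are not compared in [1].

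Piecewise-constant gains go back to Kleinman, Fortmann and Athans [5], who studied how to compute them for a given regulator problem. Recent work describes the stationary points of observer-based design [6] and the local minima of full-order LQG design [7]. These results concern optimization within a class of controllers.

For losses relative to the optimum, the closest result we know is Cleveland's Kantorovich-type bound for a linear estimator designed with the wrong covariance [8]. It applies to the steady-state filter, but gives no lower bound for the best time-invariant or switched controller. We are not aware of an earlier sharp bound for these classes.

Two ingredients are borrowed. Our controller uses the splitting of the Kalman filter into a nominal filter and a correction, due to Friedland [9] and Lainiotis [10]. Its switching times come from a randomly shifted grid, a standard device in online bidding [11]. The number $\Gamma_N$ also arises in [12], from bidding with a limited number of rounds, together with its integral equation, its link to the M/D/1 queue and the martingale estimate below. We claim no novelty for this scalar problem. What is new is that it governs switched LQG control exactly, in every dimension and against controllers of every order.

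## 3 Short review of known theorems

We begin with the unrestricted optimum. Let $X_\alpha$ be the stabilizing solution of

$$A_\alpha^\top X_\alpha+X_\alpha A_\alpha+Q-X_\alpha BR^{-1}B^\top X_\alpha=0,$$

and put $F_\alpha=R^{-1}B^\top X_\alpha$. The full-state cost is $J_{\rm fs}=\operatorname{tr}\big(X_\alpha(P_0+\mu_0\mu_0^\top-V/(2\alpha))\big)\ge0$.

**Theorem 1.** *Every causal controller with a well-posed closed loop has cost*

$$J=J_{\rm fs}+\int_0^\infty e^{2\alpha t}\,\mathbb E\left[(u+F_\alpha x)^\top R(u+F_\alpha x)\right]dt.\tag{3}$$

*The minimum is attained by $u=-F_\alpha\bar x$, where*

$$\dot{\bar x}=A\bar x+Bu+PC^\top W^{-1}(y-C\bar x),\qquad \dot P=AP+PA^\top+V-PSP,\tag{4}$$

*with $\bar x(0)=\mu_0$ and $P(0)=P_0$. The error $x-\bar x$ has mean zero and covariance $P$, so*

$$J_*=J_{\rm fs}+\int_0^\infty e^{2\alpha t}\operatorname{tr}\left(F_\alpha^\top RF_\alpha P(t)\right)dt.$$

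**Proof.** Apply the usual completion of squares and the separation theorem [2–4] to $e^{\alpha t}x$. If $J<\infty$, detectability makes the terminal term vanish along a sequence of horizons. ∎

Next, take $u=-F_\alpha\hat x$ with an observer

$$\dot{\hat x}=A\hat x+Bu+L(t)(y-C\hat x),\qquad \hat x(0)=\mu_0.\tag{5}$$

**Theorem 2.** *Among constant gains $L$ for which $A_\alpha-LC$ is Hurwitz, the cost is minimized by $K_\alpha=E_\alpha C^\top W^{-1}$, where $E_\alpha$ is the stabilizing solution of*

$$A_\alpha E_\alpha+E_\alpha A_\alpha^\top+V-2\alpha P_0-E_\alpha SE_\alpha=0.$$

**Proof.** See [1, Theorem 5]. ∎

We write $J_{\rm BS}$ for the cost with $L=K_\alpha$. We write $J_N^{\rm obs}$ for the infimum over deterministic gains $L(t)$ with at most $N$ constant pieces. Thus $J_*\le J_N\le J_N^{\rm obs}\le J_{\rm BS}$.

The steady-state error covariance $E$ is the stabilizing solution of $AE+EA^\top+V-ESE=0$. Define

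$$K=EC^\top W^{-1},\qquad A_c=A-KC,\qquad G(t)=\int_0^te^{A_c^\top s}Se^{A_cs}\,ds.$$

**Theorem 3.** *Suppose $P_0\ge E$. Write $P_0-E=ZZ^\top$ and $H(t)=I+Z^\top G(t)Z$. Then $\Delta=P-E$ satisfies*

$$\dot\Delta=A_c\Delta+\Delta A_c^\top-\Delta S\Delta,\qquad \Delta(t)=e^{A_ct}ZH(t)^{-1}Z^\top e^{A_c^\top t}.\tag{6}$$

**Proof.** Subtract the Riccati equations for $P$ and $E$, and check the second formula by differentiation. See also [10]. ∎

The function $h(t)=\det H(t)$ is continuous and nondecreasing, with $h(0)=1$. Our parameter is its limit

$$\kappa=\det\big(I+(P_0-E)G(\infty)\big).\tag{7}$$

To interpret it, write $x_0=\mu_0+e_0+Z\theta$, with independent $e_0\sim\mathcal N(0,E)$ and $\theta\sim\mathcal N(0,I)$. The innovation of the steady-state filter is $Ce^{A_ct}Z\theta$ plus white noise of intensity $W$. Hence $\frac12\log\kappa$ is the mutual information between $\theta$ and the output record.

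If $E>0$, then $A_c^\top E^{-1}+E^{-1}A_c+S\le0$. This gives $G(\infty)\le E^{-1}$, so $\kappa\le\det P_0/\det E$. The condition $P_0\ge E$ holds for every sufficiently diffuse prior, and for a stable plant started in its open-loop stationary distribution.

Finally we introduce $\Gamma_N$. Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. Let $\nu(s)$ be the least $k\ge0$ with $U_1+\dots+U_k>s$. For $\gamma>1$, put $Y(s)=\mathbb E\,\gamma^{-\nu(s)}$. Conditioning on $U_1$ gives

$$Y(s)=1\quad(s<0),\qquad \gamma Y(s)=\int_{s-1}^sY(r)\,dr\quad(s\ge0).\tag{8}$$

Since $Y$ is nonincreasing, $Y(s-1)\ge\gamma Y(s)$ for $s\ge0$. On $[0,\infty)$ the function $Y$ is therefore Lipschitz and strictly decreasing, with $Y(0)=1/\gamma$ and, almost everywhere,

$$\gamma Y'(s)=Y(s)-Y(s-1).\tag{9}$$

**Theorem 4.** *For $\kappa>1$ there is a unique $\gamma=\Gamma_N(\kappa)>1$ with $Y(N-1)=1/\kappa$. Explicitly, it solves*

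$$\Big(1-\frac1\gamma\Big)\sum_{k=0}^{N-1}\frac1{k!}\Big(\frac{k-N+1}{\gamma}\Big)^ke^{(N-1-k)/\gamma}=1-\frac1\kappa.\tag{10}$$

*We have $\Gamma_1(\kappa)=\kappa$ and $\Gamma_N(\kappa)\le\kappa^{1/N}$. As $\kappa\to\infty$, $\Gamma_N(\kappa)\sim(\kappa/N!)^{1/N}$. With $\psi(a)=(e^a-1)/a$,*

$$\Gamma_{N+1}(\kappa)\le\psi\Big(\frac{\log\kappa}{N}\Big)\le\Gamma_N(\kappa).\tag{11}$$

**Proof.** Compare [12]. As $\gamma$ increases, $Y(N-1)$ decreases continuously and strictly from $1$ to $0$. Solving (9) on successive unit intervals gives (10), which is Erlang's waiting-time formula. The next three claims hold because $\nu(N-1)\ge N$, with equality with probability $1/N!$.

For (11), write $\gamma=\psi(a)$ and stop the martingale $\gamma^{-k}e^{a(U_1+\dots+U_k)}$ at $k=\nu(N-1)$. The stopped martingale is bounded, and the final sum lies in $(N-1,N]$. Hence $a(N-1)\le\log\kappa\le aN$. ∎

We set $\Gamma_N(1)=1$.

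## 4 Determining the price of constant gains

The main result identifies $\Gamma_N(\kappa)$ as the worst-case loss of $N$-phase control.

**Theorem 5.** *Let $N\ge1$ and $\alpha<0$.*

*(a) If $P_0\ge E$, then some $N$-phase controller of order at most $2n$ has cost at most $\Gamma_N(\kappa)J_*$.*

*(b) Fix any value $\kappa>1$ and any $\delta>0$. There is a problem with one input, one output, Hurwitz $A$, $P_0\ge E$ and this value of (7), for which $J_*>0$ and*

$$J_N\ge(\Gamma_N(\kappa)-\delta)\,J_*.$$

*The order of this plant may depend on $N$, $\kappa$ and $\delta$.*

**Proof of (a).** Use $u=-F_\alpha\hat x$ and the observer (5) with $L=K$. Add a state $\eta$ with

$$\dot\eta=-A_c^\top\eta+C^\top W^{-1}(y-C\hat x),\qquad\eta(0)=0.$$

At each switching time, replace $(\hat x,\eta)$ by $(\hat x+\Delta(t_j)\eta,\,0)$. In the last phase $\eta$ is discarded, so its unstable dynamics run only for a finite time.

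The sum $\hat x+\Delta\eta$ is unchanged by the resets. Between them, (6) gives

$$\frac{d}{dt}(\hat x+\Delta\eta)=A\hat x+Bu+PC^\top W^{-1}(y-C\hat x)+(A-PS)\Delta\eta.$$

This is the filter equation in (4), so $\hat x+\Delta\eta=\bar x$. Just after a reset, the error $e=x-\hat x$ therefore has mean zero and covariance $P(t_j)$.

Within a phase, $\dot e=A_ce+v-Kw$. Since $A_cE+EA_c^\top+V+KWK^\top=0$, the error covariance on $[t_j,t_{j+1})$ is

$$\tilde P(t)=E+e^{A_ct}ZH(t_j)^{-1}Z^\top e^{A_c^\top t}.$$

All eigenvalues of $H(t_j)^{-1}H(t)$ are at least one. The largest is thus at most their product $h(t)/h(t_j)$. Comparing with (6), we obtain

$$\tilde P(t)\le\frac{h(t)}{h(t_j)}\,P(t).\tag{12}$$

If $\kappa=1$, we are done. Otherwise put $\gamma=\Gamma_N(\kappa)$ and draw $U$ uniformly from $(0,1)$. For $0\le j<N$, let $t_j$ be the first time at which

$$h(t_j)=1/Y(j-1+U).$$

These levels are below $\kappa$, so the times are finite, and $t_0=0$.

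Fix $t$. If $h(t)<\gamma$, no switch has occurred and the factor in (12) is below $\gamma$. Otherwise $h(t)=1/Y(s)$ for some $s\in[0,N-1]$. The current phase corresponds to the largest point $j-1+U$ not exceeding $s$, and this point is uniform on $(s-1,s]$. By (8), the factor in (12) has mean

$$\frac1{Y(s)}\int_{s-1}^sY(r)\,dr=\gamma.$$

By Theorem 1, the cost averaged over $U$ is at most $J_{\rm fs}+\gamma(J_*-J_{\rm fs})\le\gamma J_*$. Some fixed $U$ does at least as well. ∎

**Proof of (b).** Rescaling time changes $\alpha$ while preserving $\kappa$ and all cost ratios, so take $\alpha=-1/4$. The idea is to deliver information at a high frequency, where a time-invariant phase cannot convert it into an estimate of a slow variable.

*Step 1: a test plant.* Let $f(t)=c_f^\top e^{A_ft}b_f$, with $A_f$ Hurwitz. Let $\theta$ be a scalar standard Gaussian variable, and take

$$\dot z=-\tfrac14z+u,\quad \dot\xi=A_f\xi,\quad y=c_f^\top\xi+w,\quad z(0)=\theta,\quad \xi(0)=b_f\theta.\tag{13}$$

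Here $V=0$ and $W=1$. The running cost is $(1+\varepsilon)z^2+\varepsilon^2u^2$, with $\varepsilon>0$. Then $E=0$, $y=f\theta+w$, and

$$h(t)=1+\int_0^tf^2,\qquad X_\alpha=\operatorname{diag}(\varepsilon,0),\qquad F_\alpha x=z/\varepsilon.$$

Write $z=g\theta+z_u$, where $g(t)=e^{-t/4}$ and $z_u$ is the response to $u$. With $\hat z=-(\varepsilon u+z_u)$, equation (3) becomes

$$J=\varepsilon+\int_0^\infty e^{-t/2}\,\mathbb E\big(g(t)\theta-\hat z(t)\big)^2dt.\tag{14}$$

For any nondecreasing $h$ with $h(0)=1$, define

$$\Phi_*(h)=\int_0^\infty\frac{e^{-t}}{h(t)}\,dt,\qquad \Phi_N(h)=\inf_{t_1,\dots,t_{N-1}}\ \sum_{j=0}^{N-1}\int_{t_j}^{t_{j+1}}\frac{e^{-t}}{h(t_j)}\,dt.$$

Both are 1-Lipschitz in the supremum norm. By Theorems 1 and 3, the test plant has $J_*=\varepsilon+\Phi_*(h)$.

*Step 2: a lower bound for every $N$-phase controller.* Append $z_u$ to the controller state. This makes $\hat z$ the output of an $N$-phase linear system driven by $y$. If $[s,s')$ lies within one phase, then for $t\in[s,s')$,

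$$\hat z(t)=c(t)+\int_0^sm(t,\tau)y(\tau)\,d\tau+\int_0^{t-s}k(r)y(t-r)\,dr.$$

The functions $c$, $m$ and $k$ are deterministic, and $k$ does not depend on $t$. Put $q(t)=\int_0^{t-s}k(r)f(t-r)\,dr$. The mean square error equals

$$c^2+\Big(g-q-\int_0^smf\Big)^2+\int_0^sm^2+\int_0^{t-s}k^2.$$

Applying the Cauchy–Schwarz inequality to the two middle terms gives

$$\mathbb E\big(g(t)\theta-\hat z(t)\big)^2\ge\frac{(g(t)-q(t))^2}{1+\int_0^sf^2}+\int_0^{t-s}k^2.\tag{15}$$

Let $s'$ be finite. Expand the square, drop $q^2$, and integrate against $e^{-t/2}$ over $[s,s')$. By Fubini's theorem, this interval contributes to (14) at least

$$\int_s^{s'}\frac{e^{-t}}{h(s)}\,dt+\int_0^{s'-s}\Big(\beta_0(r)k(r)^2-\frac{2\beta_1(r)k(r)}{h(s)}\Big)dr,$$

where

$$\beta_0(r)=\int_{s+r}^{s'}e^{-t/2}dt,\qquad\beta_1(r)=\int_{s+r}^{s'}e^{-3t/4}f(t-r)\,dt.$$

As $h(s)\ge1$, the integrand containing $k$ is at least $-\beta_1^2/\beta_0$. Define

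$$\rho(f)=\sup_{0\le a<b}\Big|\int_a^be^{-3\tau/4}f(\tau)\,d\tau\Big|.$$

Then $|\beta_1|\le\|f\|_\infty\beta_0$ and $|\beta_1(r)|\le\rho(f)e^{-3r/4}$. So $\beta_1^2/\beta_0$ has integral at most $\frac43\|f\|_\infty\rho(f)$. Sum over the phases, letting $s'\to\infty$ in the last. Whatever the controller order,

$$J_N\ge\Phi_N(h)-\tfrac43N\|f\|_\infty\,\rho(f).\tag{16}$$

*Step 3: modulation.* Let $\mathcal R$ be the supremum of $J_N/J_*$ over test plants with the prescribed $\kappa$. We claim that

$$\mathcal R\ge\frac{\Phi_N(h)}{\Phi_*(h)}\quad\text{whenever}\quad h(t)=1+\int_0^t\varphi^2,\quad\int_0^\infty\varphi^2=\kappa-1.\tag{17}$$

First let $\varphi$ be a polynomial times $e^{-t/2}$. Take $f_\omega(t)=c_\omega\varphi(t)\cos\omega t$, with $c_\omega>0$ chosen so that $\int_0^\infty f_\omega^2=\kappa-1$. This signal has a finite-dimensional Hurwitz realization.

Integration by parts shows that $\int_0^t\varphi(\tau)^2\cos2\omega\tau\,d\tau=O(1/\omega)$, uniformly in $t$. Hence $c_\omega\to\sqrt2$, and $1+\int_0^tf_\omega^2\to h(t)$ uniformly. In the same way $\rho(f_\omega)=O(1/\omega)$, while $\|f_\omega\|_\infty$ stays bounded. Using (16) and letting $\omega\to\infty$ and $\varepsilon\to0$ proves (17) for such $\varphi$.

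These functions are dense in $L^2(0,\infty)$, by completeness of the Laguerre functions. Convergence of $\varphi$ in $L^2$ implies uniform convergence of $h$. This proves (17) in general.

*Step 4: a least favorable distribution.* Put $\gamma=\Gamma_N(\kappa)$, and define a probability measure $\pi$ on $[0,N-1]$ by

$$\pi([0,s))=\frac{Y(N-1-s)-1/\kappa}{1-1/\kappa},\qquad s\ge0.$$

It has an atom at $N-1$. On $(0,N-1)$ it has a density $\pi'$, bounded above and away from zero. By (9), $\gamma\pi'(s)=\pi([s,s+1))$ almost everywhere on that interval.

We claim that, for all $0\le s_1\le\dots\le s_{N-1}\le N-1$, with $s_0=-1$ and $s_N=\infty$,

$$\sum_{j=0}^{N-1}Y(s_j)\,\pi([s_j,s_{j+1}))\ge\gamma\int Y\,d\pi.\tag{18}$$

For $s\in[0,N-1]$, let

$$\Lambda(s)=\int_{[s,s+1)}\big(Y(r-1)-Y(s)\big)\,d\pi(r).$$

The integrand vanishes at $r=s+1$, so the atom causes no jump and $\Lambda$ is Lipschitz. By (9), almost everywhere,

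$$\Lambda'(s)=Y'(s)\big(\gamma\pi'(s)-\pi([s,s+1))\big)=0.$$

Thus $\Lambda$ is a constant. The left side of (18) equals

$$\int Y(r-1)\,d\pi(r)+\sum_{j=0}^{N-1}\int_{[s_j,s_{j+1})}\big(Y(s_j)-Y(r-1)\big)\,d\pi(r).$$

The term $j=0$ is nonnegative. Every other term of the sum is at least $-\Lambda$, because its integrand is nonpositive for $r<s_j+1$ and nonnegative afterwards.

All these bounds are equalities when $s_j=j-1+U$ for $1\le j<N$, with any $U\in(0,1)$. Each such grid therefore minimizes the left side of (18). Averaging over $U$ as in part (a) shows that the minimum is $\gamma\int Y\,d\pi$. This proves (18).

*Step 5: the worst profile.* Let $\sigma:(0,\infty)\to[0,N-1]$ be the nondecreasing map that carries $e^{-t}dt$ to $\pi$. It is Lipschitz and equals $N-1$ for large $t$. Put $h_*(0)=1$ and $h_*(t)=1/Y(\sigma(t))$ for $t>0$. Then $\Phi_*(h_*)=\int Y\,d\pi$.

Given switching times, put $s_j=\sigma(t_j)$ for $1\le j<N$. For $t>0$ in phase $j$ we have $s_j\le\sigma(t)$. So $1/h_*(t_j)=Y(s_j)$ is at least the value of $Y$ at the largest grid point not exceeding $\sigma(t)$. Integrating and using (18) gives

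$$\Phi_N(h_*)\ge\gamma\,\Phi_*(h_*).$$

To remove the jump of $h_*$ at zero, take $h_\ell(t)=\min\{h_*(t),1+\ell t\}$. This function is Lipschitz and nondecreasing from $1$ to $\kappa$, so (17) applies to it. Moreover, $\Phi_N(h_\ell)\ge\Phi_N(h_*)$, and $\Phi_*(h_\ell)\to\Phi_*(h_*)$ as $\ell\to\infty$. Hence $\mathcal R\ge\gamma$. ∎

For $\kappa=100$, the worst-case losses with one, two and three phases are $100$, about $7.40$ and about $3.13$. For fixed $\kappa$, (11) gives

$$\Gamma_N(\kappa)=1+\frac{\log\kappa}{2N}+O(N^{-2}).$$

To guarantee a loss of at most $\psi(a)$, it is necessary that $N\ge(\log\kappa)/a$ and sufficient that $N\ge1+(\log\kappa)/a$.

Small plants come within one switch of the worst case. The envelope $\varphi(t)=\sqrt{\kappa-1}\,e^{-t/2}$ gives a test plant with three states, and $e^{-t}dt=dh/(\kappa-1)$. Direct integration and the arithmetic-geometric mean inequality give

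$$\Phi_*(h)=\frac{\log\kappa}{\kappa-1},\qquad\Phi_N(h)=\frac{N(\kappa^{1/N}-1)}{\kappa-1}.$$

Their ratio is $\psi((\log\kappa)/N)\ge\Gamma_{N+1}(\kappa)$.

The controller in part (a) needs an extra state and resets. It would be simpler to keep the observer of [1] and schedule its gain. In the worst case this gains nothing.

**Theorem 6.** *Let $N\ge1$ and $\alpha<0$. If $P_0\ge E$, then*

$$J_N^{\rm obs}\le J_{\rm BS}\le\kappa J_*.$$

*Conversely, fix any value $\kappa>1$ and any $\delta>0$. There is a problem with three states, one input, one output, Hurwitz $A$, $P_0\ge E$ and this value of (7), for which $J_*>0$ and $J_N^{\rm obs}\ge(\kappa-\delta)J_*$.*

**Proof.** By (12) without switches, the constant gain $K$ has cost at most $\kappa J_*$. By Theorem 2, so does $K_\alpha$.

For the converse, use the test plant (13) with $\alpha=-1/4$, $b>0$ and

$$A=\begin{bmatrix}-1/4&0&0\\0&-b&\omega\\0&-\omega&-b\end{bmatrix},\qquad C=\begin{bmatrix}0&c_\omega&0\end{bmatrix},\qquad x_0=\begin{bmatrix}1\\1\\0\end{bmatrix}\theta.$$

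Choose $c_\omega>0$ to give the prescribed $\kappa$. As $\omega\to\infty$, $c_\omega$ stays bounded and

$$J_*\to\varepsilon+\int_0^\infty\frac{e^{-t}\,dt}{1+(\kappa-1)(1-e^{-2bt})}.$$

This limit approaches $1/\kappa$ as $b\to\infty$ and $\varepsilon\to0$. It therefore suffices to prove $\liminf_{\omega\to\infty}J_N^{\rm obs}\ge1$ for fixed $b$ and $\varepsilon$.

Let $e_1$ be the first component of $x-\hat x$, so that $J=\varepsilon+\int_0^\infty e^{-t/2}\,\mathbb E\,e_1(t)^2\,dt$. Take any sequence $\omega\to\infty$, with any gain schedules of at most $N$ pieces. By Fatou's lemma, it suffices to show for each fixed $t>0$ that

$$\liminf\mathbb E\,e_1(t)^2\ge e^{-t/2}.\tag{19}$$

Let $\iota=(1,0,0)^\top$. For $r\in[0,t]$, define

$$\lambda'(r)=\big(A-L(t-r)C\big)^\top\lambda(r),\qquad\lambda(0)=\iota,\qquad m(r)=L(t-r)^\top\lambda(r).$$

Solving the error equation gives

$$\mathbb E\,e_1(t)^2=\big(\lambda_1(t)+\lambda_2(t)\big)^2+\int_0^tm^2.\tag{20}$$

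Suppose (19) fails, and pass to a subsequence on which (20) has a limit below $e^{-t/2}$. The function $\chi(r)=e^{-A^\top r}\lambda(r)$ has first component $1$ and satisfies $\chi'=-e^{-A^\top r}C^\top m$. The matrices $e^{\pm A^\top r}$ are bounded on $[0,t]$, uniformly in $\omega$. Thus $\chi'$ is bounded in $L^2$.

By the Arzelà–Ascoli theorem we may assume that $\chi$ converges uniformly to a continuous $\bar\chi$. We may also assume that the $N-1$ points $t-\min\{t_j,t\}$ converge. We will show that $\bar\chi\equiv\iota$. Then $\lambda(t)\to e^{-t/4}\iota$, which by (20) contradicts the choice of subsequence.

Suppose $\bar\chi\not\equiv\iota$. Since $\bar\chi(0)=\iota$, there are $r_1\ge0$ and $d>0$ such that $\bar\chi(r_1)=\iota$ and $\bar\chi\ne\iota$ on $(r_1,r_1+3d]$. Shrink $d$ so that this interval contains no limit of the switching points. There are then $r_\omega\to r_1$ such that $L(t-r)$ is constant for $r\in(r_\omega,r_1+3d)$, when $\omega$ is large.

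Let $p$ be one third of the period of $\cos\omega t$. Then $e^{A^\top p}$ converges to a rotation $\Omega$ through $120^\circ$ about $\iota$. For every vector $\xi$ with first component $1$, we have $\xi+\Omega\xi+\Omega^2\xi=3\iota$. If also $\xi\ne\iota$, these three vectors form a basis.

Consider the equation

$$\lambda(r_\omega)=\sum_{i=0}^2a_i\,\lambda(r_\omega+d+ip)\tag{21}$$

for coefficients $a_i$. It is equivalent to

$$e^{-A^\top d}\chi(r_\omega)=\sum_{i=0}^2a_i\,e^{A^\top ip}\chi(r_\omega+d+ip).$$

The left side tends to $e^{d/4}\iota$. The three vectors on the right tend to the basis $\Omega^i\bar\chi(r_1+d)$. So (21) is solvable for large $\omega$, and each $a_i\to e^{d/4}/3$.

While the gain is constant, advancing $\lambda$ by time $d$ is one fixed linear map. Applying it to (21) yields

$$e^{-A^\top d}\chi(r_\omega+d)=\sum_{i=0}^2a_i\,e^{A^\top ip}\chi(r_\omega+2d+ip)\longrightarrow e^{d/4}\iota.$$

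Multiplying by the bounded matrices $e^{A^\top d}$ gives $\bar\chi(r_1+d)=\iota$, a contradiction. ∎

The upper bounds so far assume $P_0\ge E$. One might expect a smaller initial uncertainty to make the loss smaller. The next theorem shows that it need not.

**Theorem 7.** *For every $N\ge1$ and $\alpha<0$, the ratio $J_N/J_*$ is unbounded over problems with $N$ states, $N$ inputs, $N$ outputs and a known initial state ($P_0=0$). The plants used are open-loop unstable.*

**Proof.** Rescale time so that $\alpha=-1/2$. Let $\ell\ge1$ and $T_i=3i\ell$ for $i=1,\dots,N$. Take $A=B=C=W=I$, $x_0=0$, and diagonal $V$, $Q$, $R$ with

$$V_i=\frac{2e^{-2T_i}}{1-e^{-2}},\qquad Q_i=\tfrac12e^{T_i},\qquad R_i=\tfrac14e^{T_i}.$$

Then $X_\alpha=Q$, $F_\alpha=2I$ and $J_{\rm fs}\le N$. The equation $\dot P_i=2P_i+V_i-P_i^2$ with $P_i(0)=0$ gives $P_i(t)\le3\min\{1,e^{2(t-T_i)}\}$. Hence

$$J_*\le N+\sum_i\int_0^\infty e^{T_i-t}P_i(t)\,dt\le7N.$$

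Fix an $N$-phase controller. One of the $N$ disjoint windows $[T_i-\ell,T_i+2\ell)$ contains no switch. For that $i$, put $s=T_i-\ell$.

Write $x=x^0+x^u$, where $x^u$ is the response to $u$. Appending $x^u$ to the controller state makes $\hat z=-(u_i/2+x_i^u)$ the output of an $N$-phase linear system driven by $x^0+w$. By (3),

$$J\ge\int_s^{s+3\ell}e^{T_i-t}\,\mathbb E\big(x_i^0(t)-\hat z(t)\big)^2dt.$$

The variable $\theta=e^{T_i}\int_0^1e^{-\tau}v_i(\tau)\,d\tau$ is standard Gaussian. The process $x_i^0$ is $f\theta$ plus a process independent of $\theta$. Here $0\le f(t)\le e^{t-T_i}$, with equality on the right for $t\ge1$. The independent part and the other channels only add to the error of a linear system. So (15) applies with $g=f$, and its denominator is at most $2$. Substituting $t=s+r$ gives

$$J\ge\int_0^{3\ell}\left[\tfrac12e^{r-\ell}\Big(1-\int_0^rk(\tau)e^{-\tau}d\tau\Big)^2+e^{\ell-r}\int_0^rk^2\right]dr.$$

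Suppose first that $\int_0^{2\ell}k(\tau)^2e^{-\tau}d\tau\le1/4$. By the Cauchy–Schwarz inequality, the squared factor is at least $1/4$ for $r\le2\ell$. The first term then gives $J\ge(e^\ell-e^{-\ell})/8$.

Otherwise, Fubini's theorem applied to the second term gives $J\ge e^\ell(1-e^{-\ell})/4$. In both cases $J\ge e^\ell/10$. Thus $J_N/J_*\ge e^\ell/(70N)$, and $\ell$ is arbitrary. ∎

## 5 Conclusions and recommendations

When $P_0\ge E$, the discounted cost of the controller of [1] can be reduced by a factor of at most $\kappa$, and no smaller bound in terms of $\kappa$ is valid. Scheduling its observer gain with a fixed number of pieces leaves this worst case unchanged. With $N$ phases, resets and twice the plant order, the worst-case loss falls to exactly $\Gamma_N(\kappa)$. No further increase in order lowers it.

Three questions remain. For general $N$, the exact constant for a fixed plant order is open, although three states already come within one switch of it. Theorem 6 keeps the feedback gain at $F_\alpha$, and we have not determined the effect of scheduling both gains. Finally, Theorem 7 shows that priors with $P_0\not\ge E$ call for a different measure of difficulty.
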